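\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Memory Cost of Stochastic Fair Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic fairness algorithms can be made to converge with any batch size. We determine how much data is lost by training this way. Consider $k$ sensitive groups, a class of $2^d$ models, and a learner that streams through its training set with $M$ bits of memory. We prove that competing with the best model of fairness violation at most $\alpha$ requires
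\[
n=\Omega\Big(\frac{k(\alpha+\rho)}{\log(2+\alpha/\rho)}\Big)\quad\text{examples},\qquad \rho=\sqrt{d/M}.
\]
This holds for \emph{every one-pass algorithm}, under demographic parity, equalized odds, and equal opportunity. At fixed accuracy, an algorithm that stores pairs of examples from the same group attains the bound, with memory counted in examples. The rate is $k\sqrt{d/M}$ for perfect parity and $k/\log(M/d)$ for a constant fairness budget. We also prove a lower bound for several epochs, which shows that $\mathrm{poly}(M/d)$ epochs improve the second rate by at most a constant factor. Beyond fairness, our technique shows that sample-optimal entropy estimation needs polynomial memory, answering a question of Acharya, Bhadane, Indyk and Sun. It also gives a nearly tight memory--sample lower bound for closeness testing.
\end{abstract}

\section{Introduction}
A classifier satisfies \emph{demographic parity} if its prediction is independent of the sensitive attribute. \emph{Equalized odds} asks for independence given the true label, and \emph{equal opportunity} asks for this only on the advantaged labels \citep{hardt}. All three compare different individuals, so they cannot be checked on one example at a time. Large models, however, are trained by methods that inspect a few examples, update a bounded state, and move on.

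Lowy et al.~\citep{lowy} addressed this conflict with FERMI, a stochastic algorithm that converges with any batch size. FERMI keeps a dual variable for every pair of a group and a class. Its analysis requires every group to occur in the sample, and its population guarantee is asymptotic. Other methods estimate the fairness violation within each minibatch, and call for batches that represent all groups \citep{monnier}. The number of groups is exponential in the number of sensitive attributes, and reaches $2^{18}$ in the experiments of \citep{lowy}. This raises a basic question: \emph{how much memory and how much data does stochastic fair learning need?} Table~\ref{tab} summarizes our answer.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Resources & Bound & Perfect parity ($\alpha=0$) & Constant budget $\alpha>0$\\
\midrule
$M$ bits, one pass & lower & $k\sqrt{d/M}$ & $k/\log(2+M/d)$\\
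$b$ examples, one pass & upper & $k\sqrt{d/b}$ & $k/\log(2+b/d)$\\
$M$ bits, $P$ passes & lower & $kd/(PM\log k)$ & $k/\log\big(PM(\log k)/d\big)$\\
$k^{2/3}d^{1/3}$ examples, one pass & upper & $k^{2/3}d^{1/3}$ & $k/\log(k/d)$\\
\bottomrule
\end{tabular}
\caption{\small Sample complexity at fixed accuracy, for $d\lesssim b\le k^{2/3}d^{1/3}$ and for $M$ as in Theorem~\ref{thm:lower}. An example in our hard instance occupies $O(\log k)$ bits, so the first two rows match up to a factor $\log k$ in memory.}
\label{tab}
\end{table}

\noindent\textbf{Measuring fairness violation.}
Like \citep{mary,lowy}, we use exponential R\'enyi mutual information (ERMI), the $\chi^2$-divergence from independence. Our lower bounds use only that small ERMI forces the average prediction to have small variance across groups. They therefore also apply to learners that promise only small Shannon mutual information or small total variation.

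\noindent\textbf{Related work \& contributions.}
Finite-sample guarantees for fair classification, such as those of \citep{agarwal}, place no limit on memory. For auditing a single model, Monteiro Paes et al.~\citep{paes} obtain sample sizes of order $\sqrt{k}$ when the auditor sets the group weights. Without memory limits, the rate $k^{2/3}d^{1/3}$ follows from high-confidence independence testing \citep{dgkpp} and a union bound. Rates of the form $k/\log k$ come from property estimation \citep{vv,wy}, and Canonne et al.~\citep{cjkl} interpolate between exact and tolerant testing. Our subject is what happens to these savings when memory is scarce.

The closest work is that of Diakonikolas et al.~\citep{dgkr}. For uniformity testing they show a sample complexity of about $k/M$. For closeness testing they give an algorithm using about $k/\sqrt M$ samples (see also \citep{cy}), and we know of no earlier matching lower bound. Jaeger and Tessaro~\citep{jt} and Dinur~\citep{dinur} bound the ability of streaming algorithms to detect collisions. Entropy can be estimated with a few words of memory and $O(k)$ samples \citep{abis,amnw}. Acharya et al.~\citep{abis} asked whether the optimal $O(k/\log k)$ is possible in polylogarithmic space.

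We make three contributions.
\begin{enumerate}
\item We prove memory--sample lower bounds for fair learning with one or several passes (Theorem~\ref{thm:lower}). They allow unlimited computation and any output classifier.
\item We give a one-pass algorithm that attains the one-pass bound for every small budget $\alpha$ (Theorem~\ref{thm:upper}). It makes no assumption on the group proportions. In particular, $O(k+d)$ examples suffice while storing only $O(d)$ of them, so a table indexed by the groups is unnecessary.
\item We derive lower bounds for entropy estimation and closeness testing (Corollary~\ref{cor}).
\end{enumerate}

\section{Fair Risk Minimization with Bounded Memory}
Let $(X,S,Y)\sim\DD$, with group $S\in[k]$ and label $Y\in[m]$. A classifier $h$ maps features to probability vectors on $[m]$, and its risk is $\LL(h)=1-\E h_Y(X)$. A fairness notion is a pair $(Z,\ZZ)$. For demographic parity, $Z$ is constant and $\ZZ$ is its single value. For the other two notions $Z=Y$, and $\ZZ$ is either $[m]$ or the set of advantaged labels. We assume $\PP(Z\in\ZZ)\ge\kappa$ for a fixed $\kappa\in(0,1/2]$. Logarithms are natural unless a base is shown.

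\begin{definition}[ERMI]
Let $\mu_{s,z}=\E[h(X)\mid S=s,Z=z]$ and $q_z=\E[h(X)\mid Z=z]$. With $0/0=0$,
\[
D(h):=\E\Big[\sum_{j\in[m]}\frac{(\mu_{S,Z}(j)-q_Z(j))^2}{q_Z(j)}\ \Big|\ Z\in\ZZ\Big].\tag{ERMI}
\]
\end{definition}

\begin{definition}[Fair learner]
A learner is \emph{$(\alpha,\epsilon)$-fair} for a class $\HH$ if the following holds whenever some $h\in\HH$ has $D(h)\le\alpha$. From $n$ i.i.d.\ examples, with probability at least $2/3$, it returns a classifier $\hat h$, not necessarily in $\HH$, with
\[
D(\hat h)\le\alpha+\epsilon,\qquad \LL(\hat h)\le\min\{\LL(h):h\in\HH,\ D(h)\le\alpha\}+\epsilon .
\]
\end{definition}

\begin{definition}[Bounded memory]
A \emph{$P$-pass, $M$-bit} algorithm reads its examples $P$ times in the same order and keeps an $M$-bit state. The next state is any function of the current state, the current example, the step number, and a free read-only random string. The output is a function of the last state and the random string.
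\end{definition}

This model includes finite-precision minibatch SGD and descent ascent with any regularizer, adversary, sketch or replay buffer. The parameters, the optimizer state and the current batch all count toward $M$.

\subsection{A Lower Bound for All Streaming Fairness Algorithms}
Define
\begin{equation}\label{eq:rho}
\rho:=\sqrt{d/M}\quad\text{if }P=1,\qquad\qquad \rho:=\frac{d}{PM\log k}\quad\text{if }P\ge2 .
\end{equation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $d\ge1$ there is a class $\HH$ of $2^d$ deterministic binary classifiers on $4d$ feature values such that, if $\alpha,\epsilon\in[0,c]$, $M\ge d$ and $k\rho\ge d/c$, then every $P$-pass, $M$-bit, $(\alpha,\epsilon)$-fair learner for $\HH$ uses
\[
n\ \ge\ c\,\frac{k(\alpha+\rho)}{\log(2+\alpha/\rho)}
\]
examples. This holds for each of the three fairness notions.
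\end{theorem}

For instance, take $d\cdot\mathrm{polylog}\,k$ bits and $\mathrm{polylog}\,k$ epochs. Then perfect parity needs $k/\mathrm{polylog}\,k$ examples, although $O(k^{2/3}d^{1/3})$ suffice with more memory.

The hard instance has $d$ subpopulations, each with two equally predictive features. One of the two is a proxy for membership in many small groups, and the learner must find out which. A proxy is revealed only by correlations between members of the same group. We add larger groups in which both features are harmless, so that any one such correlation is weak evidence. The key step shows that memory limits the \emph{total} evidence that a stream of weak correlations can provide.

\begin{proposition}\label{prop:info}
Fix integers $N_1,\dots,N_k\ge0$ with sum at least $2n$. Given a random variable $\sigma$, let $B_s\in\{\pm1\}^{N_s}$ be independent strings. Suppose that each $B_s$ is either a fixed string (put $\delta_s=0$), or has a conditional law that is invariant under $B_s\mapsto-B_s$ and satisfies
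\[
\big|2^{N_s}\PP(B_s=w\mid\sigma)-1\big|\le\delta_s\quad\text{for all }w .
\]
Let $S_1,S_2,\dots$ be an independent, uniformly random ordering of the multiset with $N_s$ copies of each $s$. The $j$th copy of $s$ carries the $j$th bit of $B_s$. Then the state $W_n$ of a deterministic one-pass $M$-bit algorithm after $n$ items satisfies
\[
I(\sigma;W_n\mid S_1,\dots,S_n)\le 2M\max_s N_s\delta_s^2 .
\]
\end{proposition}

The bound is quadratic in $\delta_s$ and does not grow with $n$. The proof, in Appendix~\ref{app:one}, tracks information step by step as in \citep{dgkr,jt}, but reveals all group counts and hides only the future order. The quadratic dependence has a two-party analogue in \citep{hlps}. Masking small groups by larger ones follows \citep{dk}. For $\alpha>0$, moment matching \citep{vv,wy,cjkl} makes the $\delta_s$ exponentially smaller. For several passes we combine a dyadic decomposition of time, as in \citep{dinur}, with the information argument for set disjointness at small advantage \citep{bjks,bm,gw}.

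\subsection{A Matching One-Pass Algorithm}
Algorithm~\ref{alg} stores $b$ examples as \emph{anchors} and watches the stream for other members of their groups, in the manner of \citep{ams,abis}. Anchor $i$ has a count $N_i$ of matches and one random match $X_i'$. Anchors from small groups are rarely matched. We compensate with the weights
\[
g(N):=1-\frac{(-1)^N}{L(N+1)}\binom{L}{N+1},\qquad L\ge2,
\]
which are of Good--Toulmin type \citep{osw}. Since $g(0)=0$, unmatched anchors contribute nothing. With $\gamma=\epsilon/m$ and empirical estimates $\hat q_z$ of $q_z$, our regularizer is
\[
\widehat D(h):=\frac1b\sum_{i=1}^b g(N_i)\sum_{j\in[m]}\frac{\big(h_j(X_i)-\hat q_{Z_i}(j)\big)\big(h_j(X_i')-\hat q_{Z_i}(j)\big)}{\hat q_{Z_i}(j)+\gamma}.
\]

\begin{algorithm}[t]
\caption{Fair risk minimization with anchors}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} buffer size $b$, and parameters $n_0,L,\tau$ given in Appendix~\ref{app:upper}.
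\STATE Store $b$ examples, which define the empirical risk $\widehat\LL$. From now on skip examples with $Z\notin\ZZ$.
\STATE Store $b$ examples, which define the means $\hat q_z$ for each $h$ (uniform if $z$ does not occur).
\STATE Store $b$ anchors $(X_i,S_i,Z_i)$ and set $N_i\gets0$.
\FOR{each of the next $\mathrm{Poi}(n_0)$ examples $(X,S,Z)$ and each $i$ with $(S_i,Z_i)=(S,Z)$}
\STATE Set $N_i\gets N_i+1$. Independently with probability $1/N_i$, set $X_i'\gets X$.
\ENDFOR
\STATE Choose $h\in\HH$ minimizing $\widehat\LL(h)$ subject to $\widehat D(h)\le\tau$.
\STATE \textbf{Return:} $(1-\epsilon)h+\gamma\mathbf 1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $m$, $\kappa$ and $\epsilon\in(0,1)$. There is a constant $C$ such that for $|\HH|\le2^d$, $d\ge1$, $\alpha\in[0,1]$ and $b\ge Cd$, Algorithm~\ref{alg}, run with accuracy $\epsilon/200$, is $(\alpha,\epsilon)$-fair. It makes one pass, stores $O(b)$ examples and counters, and reads at most
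\[
C\Big(b+\frac{k(\alpha+\rho_b)}{\log(2+\alpha/\rho_b)}\Big)\quad\text{examples},\qquad\rho_b:=\sqrt{d/b}.
\]
\end{theorem}

The second term dominates when $b\le k^{2/3}d^{1/3}$. On the class of Theorem~\ref{thm:lower} the algorithm uses $M=O(b\log k)$ bits. In this range the one-pass bounds therefore differ by $O(\sqrt{\log k})$. For constant $\alpha$ and $M\ge d\log^2k$ they differ by a constant factor, even if the lower bound allows $P=\mathrm{poly}(M/d)$ passes.

\begin{remark}\label{rem:oracle}
The search over $\HH$ can be replaced by $\mathrm{poly}(b)$ calls to a cost-sensitive classification oracle on the stored examples, as in the reductions approach of \citep{agarwal}. The output is then a mixture of classifiers. We prove this in Appendix~\ref{app:upper}, without bounding the workspace of this last step.
\end{remark}

\section{Beyond Fairness: Entropy Estimation and Closeness Testing}
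\begin{corollary}\label{cor}
Let $k$ be sufficiently large, let $\epsilon>0$ be at most a small absolute constant, and suppose $\log k\le M\le k/P$. Consider $M$-bit algorithms that succeed with probability $2/3$.
\begin{enumerate}
\item[(a)] Estimating the entropy of a distribution on $[k]$ to within $\epsilon$, in $P$ passes, requires $\Omega\big(k/(\epsilon\log(PM))\big)$ samples.
\item[(b)] Testing in one pass whether two unknown distributions on $[k]$ are equal or $\epsilon$-far in total variation requires $\Omega\big(\min\{k,\ k/(\epsilon^2\sqrt M)\}\big)$ samples.
\end{enumerate}
\end{corollary}

At fixed $\epsilon$, the unrestricted sample complexity of entropy estimation is $\Theta(k/\log k)$ \citep{vv,wy}. By (a), attaining it requires $PM\ge k^{\Omega(1)}$, so the question of \citep{abis} has a negative answer. When the sample size is below $k$, part (b) matches the tester of \citep{dgkr} up to a logarithmic factor.

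\section{Discussion and Concluding Remarks}
Convergence with every batch size does not make the batch size irrelevant. With many groups, a learner whose memory is proportional to its model needs nearly as many examples as there are groups. Extra memory buys a square-root saving when the benchmark is perfectly fair, and a logarithmic saving when the budget is a positive constant. In the worst case, no regularizer does substantially better than storing pairs from the same group.

Three questions remain open. We have not optimized the dependence on $\epsilon$ and $m$. For $\alpha=0$ and several passes, our upper and lower bounds do not match. Finally, our multi-pass bound does not cover reshuffling between epochs or random access to the data.

\section*{Broader Impact and Limitations}
ERMI weights groups by their size, so a small value does not protect each rare group individually. Our bounds are worst-case statements, and we report no experiments. They do not apply if the data can be sorted by group before training, which suggests doing so when it is feasible. The algorithm retains raw examples with their sensitive attributes, and this may conflict with privacy requirements.

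\appendix
\section*{Appendix}
Appendix~\ref{app:hidden} proves that an auxiliary problem is hard with bounded memory. Appendix~\ref{app:lower} deduces Theorem~\ref{thm:lower} and Corollary~\ref{cor}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Implied constants in Appendices~\ref{app:hidden} and~\ref{app:lower} are absolute.

\section{The Hidden-Sign Problem}\label{app:hidden}
\subsection{Construction}
Call a pair of measures $\xi_0,\xi_1$ on $(0,\infty)$ \emph{admissible at scale $x_0$} if $\xi_1(\{x_0\})\ge1/8$ and $\int x^i\,d(\xi_0+\xi_1)\le3x_0^i/8$ for $i=0,1,2$. For $\lambda\in[0,1]$ put
\[
\xi_\lambda=(1-\lambda)\xi_0+\lambda\xi_1,\qquad a_\lambda(j)=\int\frac{e^{-x}x^j}{j!}\,d\xi_\lambda,\qquad\Gamma=\sum_{j\ge2}5^j|a_1(j)-a_0(j)| .
\]

\begin{lemma}\label{lem:prior}
(i) For $0<x_0\le1/16$ there is an admissible pair with $\xi_0=0$ and $\Gamma\le10x_0^2$.

(ii) For an integer $L\ge1$, $\theta\in(0,1]$ and $x_0=\theta/(160L)$, there is an admissible pair supported in $(0,L]$ with $\int x\,d\xi_0\le\theta x_0/4$ and $\Gamma\le10x_0^22^{-L}$.
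\end{lemma}
\begin{proof}
For (i), take $\xi_1=\delta_{x_0}/8$. For (ii), let $v=L/40$ and $u=v/(4L^2)$, so that $x_0=\theta u$. If $Q$ is a polynomial of degree at most $L$, the Markov brothers' inequality gives $\max_{[0,v]}|Q'|\le(2L^2/v)\max_{[0,v]}|Q|$. Hence $\max_{[0,v]}|Q|\le2\max_{[u,v]}|Q|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[u,v]$, of total variation at most $2$, with $Q(x_0)=\int Q\,d\omega$ for all such $Q$. Set
\[
\xi_1=\tfrac18\big(\delta_{x_0}+(x_0/x)^2\omega^-\big),\qquad\xi_0=\tfrac18(x_0/x)^2\omega^+ .
\]
The moment bounds follow from $x_0/x\le\theta$ on $[u,v]$. Moreover,
\[
a_1(j)-a_0(j)=\frac{x_0^2}{8}\sum_{i\ge0}\frac{(-1)^i}{i!\,j!}\Big(x_0^{i+j-2}-\int x^{i+j-2}d\omega\Big)\qquad(j\ge2).
\]
With $r=i+j-2$, the bracket vanishes for $r\le L$ and is at most $3v^r$ in absolute value otherwise. So $\Gamma\le\frac{75}{8}x_0^2\sum_{r>L}(6v)^r/r!$. Finally, $(6v)^r/r!\le(6e/40)^r\le2^{-r}$ for $r>L$.
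\end{proof}

Fix an admissible pair, a number $\pi\in[x_0,1/16]$, and an integer $K$ with $2dK\le k$ and $K\pi\ge1$. Let $\Pi$ be the measure $2(\xi_0+\xi_1)+\pi\,\mathrm{Exp}(1)$, completed to a probability measure by an atom at $0$. There are $2d$ \emph{cells} $(i,1),(i,2)$, $i\in[d]$, each consisting of $K$ groups. Generate a stream as follows.
\begin{enumerate}
\item Draw $\sigma$ uniformly from $[-1,1]^d$. Cell $(i,1)$ has \emph{strength} $\max(\sigma_i,0)$, and cell $(i,2)$ has strength $\max(-\sigma_i,0)$.
\item Independently for each group $s$, draw an intensity $x_s\sim\Pi$. If its cell has strength $\lambda$, declare $s$ \emph{segregated} with probability $(d\xi_\lambda/d\Pi)(x_s)\le1/2$.
\item Group $s$ emits $N_s\sim\mathrm{Poi}(x_s)$ items $(s,B)$ at independent uniform times in $[0,1]$. In a segregated group all bits $B$ equal one uniformly random sign. In other groups they are independent uniform signs.
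\end{enumerate}
An algorithm reads the first $n$ items in time order and outputs $\hat\sigma\in\{\pm1\}^d$. If there are fewer than $2n$ items, we define its output to be the all-ones vector.

The law of the intensities and counts does not depend on $\sigma$. A Poisson variable with an $\mathrm{Exp}(1)$ mean is geometric, so
\begin{equation}\label{eq:mom}
\pi\le\E x_s\le2\pi,\quad\E x_s^2\le3\pi,\quad\operatorname{Var}N_s\le5\pi,\quad\PP(N_s=j,\ s\text{ not segregated}\mid\sigma)\ge\pi2^{-j-1}.
\end{equation}

\begin{proposition}\label{prop:hidden}
If $M\ge d$ and $\rho$ is given by \eqref{eq:rho}, every $P$-pass, $M$-bit algorithm satisfies
\[
\frac1d\sum_{i=1}^d\E[\hat\sigma_i\sgn\sigma_i]=O\Big(\frac{\Gamma}{\pi\rho}\Big).
\]
\end{proposition}

\subsection{One pass}\label{app:one}
\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let $A_t$ be the bit of item $t$, and let $J_t=I(\sigma;W_t\mid S_{\le t})$. Given $S_{\le t}$, the next group $S_{t+1}$ is independent of $\sigma$ and of all the strings. By data processing and the chain rule,
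\[
J_{t+1}-J_t\le I(\sigma;A_{t+1}\mid W_t,S_{\le t+1}).
\]
Values of $S_{t+1}$ whose string is fixed contribute nothing to the right side. For the other values, we bound the information by the expected divergence of $A_{t+1}$ from a uniform sign. A sign with mean $y$ has divergence at most $y^2$. It therefore suffices to bound the mean square of $\E[A_{t+1}\mid\sigma,W_t,S_{\le t+1}]$ over these values.

Condition on $\sigma$ and $S_{\le t}$. Consider the groups $s$ whose strings are neither fixed nor exhausted. Let $T_s$ be the prefix of $B_s$ already shown, and let $\beta_s$ be the conditional mean of its next bit given $T_s$. The density assumption gives $|\beta_s|\le\delta_s$, and symmetry gives $\E\beta_s=0$. The strings are independent and $W_t$ is a function of the prefixes. So the next bit of $s$ has mean $\E[\beta_s\mid W_t]$ given $W_t$. By Pinsker's inequality and the independence of the prefixes,
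\[
\E\big(\E[\beta_s\mid W_t]\big)^2\le2\delta_s^2\,I(T_s;W_t),\qquad\sum_sI(T_s;W_t)\le H(W_t)\le M .
\]
For $t<n$ at least $n$ items remain, so $\PP(S_{t+1}=s\mid S_{\le t})\le N_s/n$. Thus $J_{t+1}-J_t\le(2M/n)\max_sN_s\delta_s^2$. Sum over $t<n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden} for $P=1$]
Given $N_s=j\ge2$, a group in a cell of strength $\lambda$ is segregated with probability $\nu_\lambda=a_\lambda(j)/\PP(N_s=j)\le1/2$. Put $\nu=\min(\nu_0,\nu_1)$. We can generate its string in two stages. With probability $\nu$, mark the group and give it a random constant string. Otherwise give it a random constant string with probability $(\nu_\lambda-\nu)/(1-\nu)\le2|\nu_1-\nu_0|$, and a uniform string with the remaining probability.

Condition on the counts, the marks, the marked strings and the algorithm's random string. These are jointly independent of $\sigma$. Marked strings are now fixed, and strings of length at most one are uniform. By \eqref{eq:mom}, any other string, of length $j$, satisfies the hypothesis of Proposition~\ref{prop:info} with
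\[
\delta_s=2^j|\nu_1-\nu_0|\le2\cdot4^j|a_1(j)-a_0(j)|/\pi .
\]
Since $\sqrt j\,4^j\le5^j$, we obtain $I(\sigma;\hat\sigma)\le8M\Gamma^2/\pi^2$. Pinsker's inequality and the independence of the $\sigma_i$ give $\sum_i(\E[\hat\sigma_i\sgn\sigma_i])^2\le2I(\sigma;\hat\sigma)$. The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Several passes}
Fix $\sigma$. The \emph{record} of a group is the set of (time, bit) pairs of its items, considered up to a global sign flip. A \emph{layout} lists the nonempty records of each cell without saying which group owns each. Given the layout, the stream is obtained by giving each record a random \emph{name}. A name consists of a group of the cell, sampled without replacement, and an independent uniform sign that multiplies the bits.

Call a cell \emph{regular} if it has at most $8K\pi$ items, and note that $8K\pi\le K/2$. A \emph{link} is a pair $(u,v)$ of distinct records in one regular cell, where $v$ has a single item. To \emph{merge} the link is to move this item into $u$, with either of the two possible bits. Let $\Delta(u,v)$ be the larger of the two resulting changes, in total variation, of the law of the output. For pairs that are not links put $\Delta=0$.

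\begin{lemma}\label{lem:match}
Fix a layout and a time interval $I$. Let $(u_e,v_e)$ be links with no record in common, such that each $v_e$ lies in $I$ and no $u_e$ has an item in $I$. Then $\sum_e\Delta(u_e,v_e)=O(PM)$.
\end{lemma}
\begin{proof}
Choose sign representatives so that giving $u_e$ and $v_e$ the same name realizes the merge that attains $\Delta(u_e,v_e)$. Let $R$ consist of the algorithm's random string, random names for all records, and one spare name for each link. All groups used are distinct, which regularity makes possible.

Alice holds bits $y_e$ and Bob holds bits $z_e$. Record $u_e$ takes the spare name if $y_e=1$, and $v_e$ takes it if $z_e=1$. Alice can generate the stream outside $I$, and Bob can generate it inside $I$. They simulate the algorithm with a transcript $T$ of at most $3PM$ bits, including the final state. If no $e$ has $y_e=z_e=1$, the stream averaged over $R$ has the law of the original layout. If exactly one does, it has the law of the layout with that link merged.

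Give each $e$ an independent uniform owner $O_e\in\{\text{Alice},\text{Bob}\}$. The owner's bit $U_e$ is uniform, and the other bit is $0$. By independence, $I_e:=I(U_e;T\mid R,O)$ satisfies $\sum_eI_e\le3PM$.

Fix $e$, $R$ and the other owners, and let $p_{yz}$ be the law of $T$ when $(y_e,z_e)=(y,z)$. The remaining bits act as private coins, so the rectangle property gives $p_{00}p_{11}=p_{10}p_{01}$ pointwise. We claim that pointwise
\[
p_{10}+p_{01}-p_{00}-p_{11}\le4\big[(\sqrt{p_{10}}-\sqrt{p_{00}})^2+(\sqrt{p_{01}}-\sqrt{p_{00}})^2\big].
\]
This is clear if $p_{00}=0$. Otherwise scale to $p_{00}=1$, so that the left side is $(p_{10}-1)(1-p_{01})$. If it is positive, then up to symmetry $p_{10}=(1+s)^2$ and $p_{01}=(1-t)^2$ with $s>0$ and $0<t\le1$. It is then at most $2st(s+2)\le4(s^2+t^2)$.

The left side sums to zero over transcripts, so its $\ell_1$ norm is at most twice the sum of the right side. Squared Hellinger distance is at most a constant times Jensen--Shannon divergence \citep{bjks}. Hence this $\ell_1$ norm has expectation $O(I_e)$. Now pass to the output and average over $R$ and the other owners. The laws for $00$, $10$ and $01$ coincide, and therefore $\Delta(u_e,v_e)=O(I_e)$.
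\end{proof}

\begin{lemma}\label{lem:links}
For every $\sigma$, the random layout satisfies $\E\sum_{(u,v)}\Delta(u,v)=O(PMK\pi\log k)$.
\end{lemma}
\begin{proof}
Condition on the counts. Let $\ell$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\log k/(K\pi)\}$. Consider first the links in which $u$ meets the dyadic interval of length $\ell$ containing $v$. Their expected number is at most $2d(8K\pi)^2\ell=O(dK\pi\log k)$. This is within the claimed bound, because $\Delta\le1$ and $d\le M$.

Assign every other link to the largest dyadic interval $I$ that contains $v$ and misses $u$. Then $\ell\le|I|\le1/2$, and both records meet the parent of $I$. The links assigned to $I$ form a bipartite graph. Its degree is at most the largest number of items that one regular cell has in the parent of $I$. These numbers are binomial, so by Chernoff's bound their maximum has expectation $O(K\pi|I|+\log k)=O(K\pi|I|)$. By K\H{o}nig's theorem the graph is a union of as many matchings as its maximum degree, and Lemma~\ref{lem:match} applies to each. Each of the $O(\log k)$ dyadic levels thus contributes $O(PMK\pi)$.
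\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden} for $P\ge2$]
Let $G_i(\sigma)=\E[\hat\sigma_i\mid\sigma]$. This function is continuous, and polynomial in $\sigma_i$ on each side of $0$. Integrating its derivative gives $\E[\hat\sigma_i\sgn\sigma_i]\le\E|\partial_iG_i|$.

Take a cell $C$ and replace the record of a uniformly chosen group by a random $j$-item record. Let $V_{C,j}$ be the total variation distance between the output laws when this record has constant bits and when it has uniform bits. It is zero for $j\le1$. Changing the strength of a cell moves probability between exactly these two kinds of record, at rate $a_1(j)-a_0(j)$ in each group. Thus
\begin{equation}\label{eq:der}
\sum_i|\partial_iG_i|\le2K\sum_{j\ge2}|a_1(j)-a_0(j)|\sum_CV_{C,j}.
\end{equation}

We pass from constant bits to any other pattern by flipping at most $j$ bits, one at a time. The layouts before and after a flip are the two merges of one pair $(u,v)$. Here $u$ has $j-1$ items with a prescribed pattern, $v$ has one item, and the cell also contains the records of $K-1$ independent groups. By \eqref{eq:mom} and Chebyshev's inequality, this cell is irregular with probability at most $j/(K\pi)$. Otherwise the flip changes the output law by at most $2\Delta(u,v)$.

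To bound $\E\Delta(u,v)$, we compare with the unmodified layout. In a regular cell, at most $K/2-2$ of the other groups are nonempty. On layouts with $t\le K/2-2$ records, the law generated by $K-1$ groups has density $(K-1)\PP(N_s=0)/(K-1-t)\le2$ with respect to the law generated by $K-2$ groups. By \eqref{eq:mom}, the law of a group's record dominates $\pi4^{-j}$ times the law of $u$, and $\pi/4$ times the law of $v$. We may therefore let two of the $K$ groups play the roles of $u$ and $v$. By exchangeability,
\[
\E\Delta(u,v)\le\frac{8\cdot4^j}{\pi^2K(K-1)}\ \E\sum_{\text{links in }C}\Delta ,
\]
where the right side refers to the unmodified layout. Summing over cells and using Lemma~\ref{lem:links} and $d\le M$,
\[
\sum_CV_{C,j}=O\Big(\frac{j^2d+j4^jPM\log k}{K\pi}\Big)=O\Big(\frac{5^jPM\log k}{K\pi}\Big).
\]
So \eqref{eq:der} is $O(\Gamma PM\log k/\pi)$ for almost every $\sigma$. Divide by $d$.
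\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}
Condition on the intensities, the segregated groups and their signs, and on having at least $2n$ items. Then the first $n$ items are i.i.d., and $\PP(S=s)$ is proportional to $x_s$. If $n\le dK\pi/2$, then by \eqref{eq:mom} there are at least $2n$ items with probability $1-O(1/(K\pi))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parameters.} Let $K=\lfloor k/(2d)\rfloor$, and let $c_1\le1/25$ be a small constant. If $\alpha\le\rho$, use Lemma~\ref{lem:prior}(i) with $x_0=c_1\rho$. Otherwise use Lemma~\ref{lem:prior}(ii) with $\theta=c_1\alpha$ and $L=\lceil\log_2(2+\alpha/\rho)\rceil$. Set $\pi=x_0$. In both cases
\[
\frac{\Gamma}{\pi}\le10c_1\rho,\qquad\int x\,d\xi_0\le\frac{\alpha\pi}{100},\qquad\pi=\Theta\Big(\frac{c_1(\alpha+\rho)}{\log(2+\alpha/\rho)}\Big).
\]
Fix $c_1$ so that the bound in Proposition~\ref{prop:hidden} is below $1/5$. Since $\pi=\Omega(\rho)$, we can make $K\pi$ exceed any constant by taking $c$ small. We show that a fair learner with $n\le dK\pi/2$ would violate that bound.

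\emph{The learning problem.} Convert an item $(s,B)$ of cell $(i,l)$ into an example as follows. Draw a uniform label $Y\in\{\pm1\}$. Each of two features $F_1,F_2$ independently copies $Y$ with probability $1/2$. Otherwise it equals a noise bit, which is $B$ for $F_l$ and a fresh uniform sign for the other feature. The example is $X=(i,F_1,F_2)$, $S=s$, $Y$. The coins come from the free random string, so the conversion needs no memory and is the same in every pass. The advantaged label is $+1$. The class $\HH$ consists of the $2^d$ rules that choose, for each $i$, one of the two features and output it.

\emph{Typical masses.} Given $\sigma$, consider the total intensity of each (cell, bit) pair, and that of the segregated groups of each sign in each cell. Each has variance at most $3K\pi$. Define its \emph{ideal mass} as its mean divided by $2dK\,\E x_s$. By Markov's inequality, with probability $0.99$ the total intensity is at least $dK\pi$ and the true masses are within $\ell_1$ distance $\zeta=O((K\pi)^{-1/2})$ of the ideal ones. Each (cell, bit) pair has ideal mass $1/(4d)$. The segregated groups of either sign in the cell of strength $|\sigma_i|$ have ideal mass at least $|\sigma_i|/(64d)$. By Markov's inequality again, except with further probability $0.01$, the segregated groups in cells of strength zero have total mass $v\le\alpha$. Assume these events, and assume that the learner succeeds.

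\emph{A fair benchmark.} Let $h^*\in\HH$ use, for each $i$, the feature whose cell has strength zero. Note that $S$ is independent of $Z$. Given $Z=z$, the rule $h^*$ predicts $+1$ with a probability $p_z\in\{\frac14,\frac12,\frac34\}$ that is common to all groups, except for groups of total mass $v$, where it is $p_z\pm\frac14$. Hence $q_z(+1)\in[\frac18,\frac78]$ and $D(h^*)\le(v/16)/(7/64)\le\alpha$.

\emph{Accuracy.} Write $h_i^{\pm\pm}$ for the probability that $\hat h$ predicts $+1$ at $(i,\pm1,\pm1)$, and put $e_i=1-h_i^{++}+h_i^{--}\ge0$. Under the ideal masses, $i$ is uniform and the features are conditionally independent copies of $Y$ with accuracy $3/4$. There $h^*$ has risk $1/4$, and $\hat h$ has risk at least $\frac14+\frac1{4d}\sum_ie_i$. So
\[
\frac1d\sum_ie_i=O(\epsilon+\zeta).
\]

\emph{Fairness.} For some $z\in\ZZ$, the variance of $\mu_{S,z}(+1)$ under $\hat h$ is at most $\alpha+\epsilon$. Let $g_i$ be the difference in this quantity between positive and negative segregated groups in the cell of strength $|\sigma_i|$. The variance is at least $\sum_i|\sigma_i|g_i^2/(128d)-\zeta$. So
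\[
\frac1d\sum_i|\sigma_i|g_i^2=O(\alpha+\epsilon+\zeta).
\]

\emph{Decoding.} Set $\hat\sigma_i=+1$ if $h_i^{+-}<h_i^{-+}$, and $\hat\sigma_i=-1$ otherwise. If $\sigma_i>0$ and $\hat\sigma_i=-1$, then
\[
2g_i=p_z(h_i^{++}-h_i^{-+})+(1-p_z)(h_i^{+-}-h_i^{--})\ge\tfrac14(1-h_i^{-+}+h_i^{+-})-e_i\ge\tfrac14-e_i .
\]
The case $\sigma_i<0$ is symmetric. Every decoding error thus has $e_i\ge1/8$ or $g_i\ge1/16$. Consequently there are $O((\alpha+\epsilon+\zeta)d)$ errors with $|\sigma_i|\ge0.01$, which is at most $0.01d$ when $c$ is small.

Now add the indices with $|\sigma_i|<0.01$, the learner's failure probability, and the exceptional events. The expected fraction of errors is at most $1/3+0.05<2/5$. The average correlation in Proposition~\ref{prop:hidden} therefore exceeds $1/5$, a contradiction. Hence $n>dK\pi/2$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
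Take $d=1$ and $K=\lfloor k/3\rfloor$. Read $\lfloor K\pi/2\rfloor$ items, and use only those of cell $(1,1)$. In both parts $K\pi\to\infty$, so each bit value in this cell has mass $1/4+o(1)$ with probability $1-o(1)$. Counting the items passed to the simulated algorithm costs $O(\log k)=O(M)$ bits.

(a) Use Lemma~\ref{lem:prior}(ii) with $\theta=10^{-3}$, $\pi=x_0$ and $L=\lceil C\log(PM)\rceil$. For large $C$, the bound in Proposition~\ref{prop:hidden} is below $1/5$. Within the cell, $H(S,B)=H(S)+(1-v)\log2$, where $v$ is the segregated fraction of the mass, and
\[
H(S)=\log\sum_sx_s-\frac{\sum_sx_s\log x_s}{\sum_sx_s}.
\]
Both sums have mean and variance at most $k\,\mathrm{polylog}\,k$ in absolute value, and $\E\sum_sx_s=\Omega(k/\log k)$. So $H(S)$ concentrates within $o(1)$ of a number that does not depend on $\sigma$. Likewise, with probability $1-o(1)$, we have $v\le1/4000+o(1)$ if $\sigma<0$, and $v\ge1/1600-o(1)$ if $\sigma>0.01$. An estimate of $H(S,B)$ within a small constant $\epsilon_0$ therefore determines $\sgn\sigma$ in these cases.

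Given an $\epsilon$-accurate estimator, feed it a real item with probability $\eta=\epsilon/\epsilon_0$ and a dummy symbol otherwise, using the free random string. The resulting entropy is $\eta H(S,B)$ plus a known constant. If the estimator uses $n$ samples, then with probability $0.99$ it consumes at most $100\eta n$ real items. Were $\eta n$ below a small multiple of $K\pi$, we would guess $\sgn\sigma$ with probability above $3/5$, a contradiction. So $n=\Omega(K\pi/\epsilon)$.

(b) Use Lemma~\ref{lem:prior}(i) with $\pi=c_1\min\{1,1/(\epsilon^2\sqrt M)\}$ and $x_0=10^4\epsilon\pi$. Then $\Gamma/\pi=O(c_1/\sqrt M)$, so the bound in Proposition~\ref{prop:hidden} is below $1/5$ for small $c_1$. Run the tester on the laws of $S$ given $B=+1$ and given $B=-1$, serving each request with the next suitable item. If $\sigma<0$, these laws are equal. If $\sigma>0.01$, then with probability $1-o(1)$ the positive segregated groups have mass at least $\epsilon$ under the first law and zero under the second. As in (a), the tester needs $\Omega(K\pi)$ samples.
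\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this appendix $\epsilon$ is the accuracy given to the algorithm, and constants may depend on $m$, $\kappa$ and $\epsilon$. Let $r(x)=\E g(\mathrm{Poi}(x))$.

\begin{lemma}\label{lem:weights}
We have $|g|\le2^L$, and $g(N)=1$ for $N\ge L$. For $x>0$,
\[
|r(x)-1|\le\frac2{Lx},\qquad\frac{\min\{1,Lx\}}{15}\le r(x)\le\frac32 .
\]
\end{lemma}
\begin{proof}
The claims about $g$ are immediate. Write $r(x)=1-e^{-x}\varphi(x)$, where
\[
\varphi(x)=\sum_{N\ge0}\binom L{N+1}\frac{(-x)^N}{L(N+1)!}=\frac{1-\Lambda_L(x)}{Lx}
\]
and $\Lambda_L$ is the Laguerre polynomial of degree $L$. The classical inequality $|\Lambda_L(x)|\le e^{x/2}$ for $x\ge0$ \citep[(7.21.3)]{szego} gives the first bound. It also gives the second when $Lx\ge4$.

If $Lx\le4$, the series alternates and begins $1-(L-1)x/4$. Each later term is at most $4/9$ of its predecessor in size. So $0\le\varphi(x)\le1-\frac5{36}(L-1)x\le1-Lx/15$, and hence $Lx/15\le r(x)\le1$.
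\end{proof}

Index the at most $km$ pairs $(s,z)$ with $z\in\ZZ$ by $e$, and let $p_e$ be their probabilities given $Z\in\ZZ$. Define
\[
u_e(h)=\sum_j\frac{(\mu_e(j)-q_z(j))^2}{q_z(j)+\gamma}\le\frac2\gamma,\qquad U(h)=\sum_ep_eu_e(h),\qquad R(h)=\sum_ep_e\,r(n_0p_e)\,u_e(h).
\]
The function $R$ is convex in $h$, since it is a nonnegative combination of quadratic-over-linear functions. Direct substitution gives
\begin{equation}\label{eq:smooth}
D\big((1-\epsilon)h+\gamma\mathbf1\big)\le U(h)\le D(h).
\end{equation}
For $\theta\in(0,1]$, the pairs with $Ln_0p_e<\theta$ have total mass at most $km\theta/(Ln_0)$. Lemma~\ref{lem:weights} therefore yields
\begin{equation}\label{eq:RU}
|R-U|\le\frac{4km}{\gamma Ln_0},\qquad R\le\frac32U,\qquad U\le\frac{15R}{\theta}+\frac{2km\theta}{\gamma Ln_0}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n_0\ge b$ and $\eta=C_13^L\rho_b$, for a large constant $C_1$. With probability $0.9$, for all $h,h'$ in the convex hull of $\HH$, the values of $\widehat D$ and $R$ at $h$ differ by at most $\eta$. The same holds for their derivatives at $h$ in the direction $h'-h$.
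\end{lemma}
\begin{proof}
For functions $f,f'$ with values in $[0,1]$, put
\[
\widehat A_z=\frac1b\sum_{i:Z_i=z}g(N_i)f(X_i)f'(X_i'),\qquad A_z=\sum_{e=(s,z)}p_e\,r(n_0p_e)\,\E[f\mid e]\,\E[f'\mid e].
\]
Let $N_e$ be the number of examples of type $e$ in the Poisson phase. Let $\psi_e$ be $g(N_e)$ times the average of $f'$ over them, and zero if there are none. Given that phase, $\widehat A_z$ is an average of $b$ i.i.d.\ terms bounded by $2^L$, with mean $\sum_{e=(s,z)}p_e\E[f\mid e]\psi_e$. Its deviation from this mean is sub-Gaussian with variance proxy $O(4^L/b)$.

The $\psi_e$ are independent, with means $r(x)\E[f'\mid e]$, where $x=n_0p_e$. We claim that each is sub-Gaussian with proxy $O(4^LL/x)$. For $x\le2L$ this follows from $|\psi_e|\le2^L$. For $x>2L$, we have $N_e\ge x/2\ge L$ except with probability $e^{-x/8}$, and then $g(N_e)=1$. Hoeffding's inequality gives
\[
\PP\big(|\psi_e-\E[f'\mid e]|>t\big)\le e^{-x/8}+2e^{-xt^2}.
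\]
The left side vanishes for $t>2^{L+1}$, which proves the claim. Altogether, $\widehat A_z-A_z$ is centered and sub-Gaussian with proxy $O(4^L/b+4^LL/n_0)=O(9^L/b)$.

Take a union bound over $z$ and over $f,f'\in\{h_j:h\in\HH,\ j\in[m]\}\cup\{1\}$. With probability $0.95$, all these differences are $O(3^L\rho_b)$. Hoeffding's inequality, applied to $\mathbf1\{Z=z\}$ and $h_j\mathbf1\{Z=z\}$, also gives $\PP(Z=z\mid Z\in\ZZ)\,\|\hat q_z-q_z\|_1=O(\rho_b)$ for all $z$ and $h\in\HH$, with probability $0.95$. Both bounds extend to the convex hull by linearity in each argument.

The values and directional derivatives of $R$ are sums of $O(1)$ forms $A_z$. Their coefficients are bounded Lipschitz functions of $q_z(h)$ and $q_z(h')$. Those of $\widehat D$ are the same expressions in $\widehat A_z$ and $\hat q_z$. Since $|A_z|\le\frac32\PP(Z=z\mid Z\in\ZZ)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
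For a large constant $C_2$, choose
\[
L=2+\Big\lfloor\tfrac12\log_3\Big(1+\frac\alpha{\rho_b}\Big)\Big\rfloor,\qquad n_0=b+\frac{C_2k(\alpha+\rho_b)}L,\qquad\tau=\alpha+\min\{\alpha,\epsilon\}+2\eta .
\]
Then $\eta\le9C_1\sqrt{\rho_b(\alpha+\rho_b)}$. So $\eta=O(\alpha+\rho_b)$, and $\eta\le\epsilon$ once $b/d$ is large. We abort after a large constant times $n_0/\kappa$ examples, which happens with probability at most $0.01$. Assume the event of Lemma~\ref{lem:conc}. Assume also that $|\widehat\LL-\LL|\le\epsilon$ on $\HH$, which has probability $0.99$. We claim that
\begin{equation}\label{eq:claim}
D(h)\le\alpha\ \Longrightarrow\ R(h)\le\tau-2\eta,\qquad\qquad R(h)\le\tau+2\eta\ \Longrightarrow\ U(h)\le\alpha+121\epsilon .
\end{equation}
If $\alpha\ge\epsilon$, the first bound in \eqref{eq:RU} gives $|R-U|\le\epsilon$, and both implications follow. Suppose $\alpha<\epsilon$. The first implication follows from $R\le\frac32U\le\frac32D$. For the second, note that $R(h)\le4(\alpha+\eta)$, and take $\theta=(\alpha+\eta)/(2\epsilon)\le1$ in \eqref{eq:RU}. For large $C_2$ this gives $U(h)\le120\epsilon+\epsilon$.

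By \eqref{eq:claim}, the best feasible classifier $h^*$ passes the test $\widehat D\le\tau$. Hence the chosen $h$ has $\LL(h)\le\LL(h^*)+2\epsilon$ and $U(h)\le\alpha+121\epsilon$. The final smoothing adds at most $\epsilon$ to the risk, and \eqref{eq:smooth} bounds the ERMI of the output.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:oracle}]
On the convex hull of $\HH$, consider $\Phi(h)=\widehat\LL(h)+(\widehat D(h)-\tau)_+^2/\eta^2$. Its range and its curvature along segments are $\mathrm{poly}(b)$. Minimizing its linearization over $\HH$ is a cost-sensitive classification problem on the stored examples. After $\mathrm{poly}(b)$ such steps, the Frank--Wolfe method finds an $h$ at which the derivative of $\Phi$ toward every member of $\HH$ is at least $-\epsilon$ \citep{lj}.

By Lemma~\ref{lem:conc}, convexity of $R$ and \eqref{eq:claim}, the derivative of $\widehat D$ toward $h^*$ is at most $R(h^*)-R(h)+\eta\le\tau-\widehat D(h)$. Therefore
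\[
\widehat\LL(h)+2(\widehat D(h)-\tau)_+^2/\eta^2\le\widehat\LL(h^*)+\epsilon .
\]
So $\LL(h)\le\LL(h^*)+3\epsilon$ and $\widehat D(h)\le\tau+\eta$. Then $R(h)\le\tau+2\eta$, and \eqref{eq:claim} and \eqref{eq:smooth} apply as before.
\end{proof}

\end{document}
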